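\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\MD}{\textsc{Min Defense}}
\newcommand{\PD}{\textsc{Priced Defense}}
\newcommand{\MA}{\textsc{Max Attack}}
\newcommand{\TC}{\textsc{Threat Cover}}

\title{Protecting Scoring-Rule and Condorcet Winners:\\ An Asymptotically Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the optimal defense problem, an attacker may delete up to $k_a$ voter groups, and a defender must guard enough groups to keep the outcome of the election unchanged. The problem is $\NP$-hard with three candidates and $\mathsf{W[2]}$-hard in the budget of either player. We determine how well it can be approximated. For every scoring rule, and for the Condorcet rule on elections that have a Condorcet winner, we give a deterministic polynomial time algorithm whose defense costs at most $\ln m+7$ times the optimum, where $m$ is the number of candidates. The attacker's budget, the group sizes and the guarding costs are arbitrary, and the defense withstands every attack. A ratio of $(1-\eps)\ln m$ is impossible unless $\mathsf{P}=\NP$. For the same rules, the optimal attack problem is $\NP$-hard to approximate within $m^{1-\eps}$. The algorithm rests on a consequence of Tverberg's theorem: the sets of groups that stop one rival form a weighted voting game up to a factor of two. The method extends to attackers who pay a price for each group they delete or each voter they bribe. There, for every fixed $\eps>0$, we obtain the ratio $(1+o(1))\ln m$ relative to the best defense against a budget $1+\eps$ times larger.
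\end{abstract}

\section{Introduction}

An election authority that cannot guard every polling station has to choose which ones to guard. An attacker may then destroy the ballots at some of the others. The authority would like to spend as little as possible while being certain that no such attack changes the result.

The computational study of election control began with Bartholdi et al.~\cite{BTT}, who proposed intractability as an obstacle for the attacker. Yin et al.~\cite{Yin} added a defender to the model. They showed that, under plurality, a successful deletion of voter groups is easy to find while an optimal defense is $\NP$-hard to find, and they designed exact methods based on integer programming. Dey et al.~\cite{Dey} studied this \textsc{Optimal Defense} problem for all scoring rules and the Condorcet rule. They proved that it is $\NP$-hard with three candidates and $\mathsf{W[2]}$-hard for the attacker's budget $k_a$ or the defender's budget $k_d$ alone, and they solved it in time $O^*(k_a^{k_d})$. They also introduced \textsc{Optimal Attack}, in which the attacker moves first. Their experiments with greedy heuristics suggested that good defenses may be within reach despite the hardness. Chen et al.~\cite{Chen} considered protection against bribery, showed it to be $\Sigma_2^p$-complete for weighted voters with prices, and asked for approximation algorithms. Defense by recounting has also been studied~\cite{Elkind,Gowda}.

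This work leaves open whether an efficient defender can always come close to the optimum. Two guarantees are immediate when all groups cost the same. Defending against each rival separately loses a factor of $m-1$, where $m$ is the number of candidates. Repeatedly guarding all groups of a successful attack loses a factor of $k_a$. We know of no better published guarantee for general $k_a$.

Two special cases are well understood. If the attacker can delete \emph{all} unguarded groups, each rival imposes one linear constraint and we have a covering integer program. Kolliopoulos and Young~\cite{KY} gave an $O(\log m)$-approximation for these programs, and Chekuri and Quanrud~\cite{CQ} obtained $\ln m+\ln\ln m+O(1)$. If there is only \emph{one} rival, we have a knapsack interdiction problem~\cite{CWZ,DG,Wen}, which becomes linear once a Lagrange multiplier is guessed. Neither approach handles a limited attacker with many rivals. With $n$ groups, guessing one multiplier for each rival takes about $n^{m-1}$ trials. The benefit of guarding is not submodular either: if $k_a=1$ and two groups are equally valuable to the attacker, guarding just one of them achieves nothing.

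\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
Problem & Polynomial time guarantee & Hardness\\\hline\hline
\MD & ratio $\ln m+7$ [Thm.~\ref{thm:main}] & $(1-\eps)\ln m$ [Thm.~\ref{thm:lower}]\\\hline
\quad unit costs & $2\,\OPT+m-1$ [Thm.~\ref{thm:few}] & $(1-\eps)\ln m$ [Thm.~\ref{thm:lower}]\\\hline
\quad unit costs, fixed $m\ge3$ & $\OPT+m-2$ [Thm.~\ref{thm:few}] & exact optimum~\cite{Dey}\\\hline
\PD, slack $1+\eps$ & ratio $(1+o(1))\ln m$ [Thm.~\ref{thm:priced}] & no ratio without slack [Obs.~\ref{obs:needed}]\\\hline
\MA & & $m^{1-\eps}$ [Thm.~\ref{thm:attack}]\\\hline
\end{tabular}
\caption{Results for scoring rules, and for the Condorcet rule when a Condorcet winner exists. The constant $\eps>0$ is arbitrary but fixed.}
\end{table}

\paragraph{Contribution:}
Our main result is a deterministic $(\ln m+7)$-approximation for the cheapest defense. It holds for every scoring rule, and for the Condorcet rule when there is a Condorcet winner to protect. The budget $k_a$ is part of the input, and vote counts and guarding costs are written in binary. We relax neither the attacker's budget nor the margin of victory. The known connection with \textsc{Set Cover}~\cite{Dey,Yin} shows that the leading term is optimal. For the same rules, the attacker's problem is hard to approximate within $m^{1-\eps}$. So although both players face $\NP$-hard problems, the defender can guarantee an exponentially better ratio.

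The main new ingredient is Theorem~\ref{thm:weights}. It implies that, for each rival, the groups can be given weights such that every set that stops this rival weighs at least $1$ and every other set weighs less than $2$. This remains true after any set of groups has already been guarded. If the attacker solves a packing linear program with $d$ resource constraints, the bound $2$ becomes $d+1$. These weights allow us to round a configuration linear program without guessing any multiplier. The rounding follows the contract, round and fix scheme for covering programs~\cite{CFLP,CQ,KY}.

The version for $d$ constraints also handles attackers who pay prices. This includes the destructive protection problem of Chen et al.~\cite{Chen} under every scoring rule. With prices, no finite ratio is possible unless $\mathsf P=\NP$. We recover the ratio $(1+o(1))\ln m$ when the comparison is with the best defense against a budget $1+\eps$ times larger, for any fixed $\eps>0$. Finally, we give additive guarantees for unit costs. With three candidates, they show that one extra guarded group overcomes the $\NP$-hardness proved in~\cite{Dey}.

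\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$, and $a(S)=\sum_{i\in S}a_i$. An election has $m\ge2$ candidates and $n$ voter groups, which we identify with $[n]$. A group is a multiset of rankings, with multiplicities written in binary. The \emph{outcome} is the set of winners.

\medskip\noindent\textbf{Voting Rules:}
A scoring rule is given, for each $m$, by integers $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, computable in time polynomial in $m$. A vote gives $\alpha_h$ points to the candidate in position $h$, and the candidates with the most points win. The Condorcet rule elects the candidate who beats every other candidate in a pairwise majority contest. If no such Condorcet winner exists, it elects all candidates. The \emph{lead} of $y$ over $x$ in a group is their score difference under a scoring rule, and their pairwise margin under the Condorcet rule.

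\emph{Except in Observation~\ref{obs:needed}(a), the rule is a scoring rule, or it is the Condorcet rule and the unattacked election has a Condorcet winner.} Tied winners are allowed under scoring rules.

\begin{definition}[\MD{} and \PD]
We are given an election, positive integer costs $c_1,\dots,c_n$, and an integer $k_a$. An \emph{attack} is a set of at most $k_a$ groups. A set $D\subseteq[n]$ is a \emph{defense} if deleting any attack $A\subseteq[n]\setminus D$ leaves the outcome unchanged. \MD{} asks for a defense of minimum cost, and we denote this cost by $\OPT$. In \PD, group $i$ also has a positive integer price $p_i$, and the attacks are the sets $A$ with $p(A)\le B$ for a given budget $B>0$. We denote its optimum by $\OPT(B)$.
\end{definition}

\begin{definition}[\MA]
The \emph{strength} of a set $A$ of groups is the least size of a set $D\subseteq A$ such that deleting $A\setminus D$ leaves the outcome unchanged. Given an election and $k_a$, \MA{} asks for the largest strength of a set of at most $k_a$ groups.
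\end{definition}

The \textsc{Optimal Defense} problem of~\cite{Dey} asks whether $\OPT\le k_d$ for unit costs. \textsc{Optimal Attack} asks whether the largest strength exceeds $k_d$.

\begin{lemma}\label{lem:damage}
For an instance of \MD{} or \PD, we can compute in polynomial time vectors $v^j\in\mathbb Z_{\ge0}^n$ and integers $\theta_j\ge0$, for $j\in[m-1]$, with the following property. A set $D$ is a defense if and only if $v^j(A)\le\theta_j$ for every $j$ and every attack $A\subseteq[n]\setminus D$. These numbers do not depend on the attacker's budget.
\end{lemma}

\begin{proof}
Fix a winner $w$ and number the other candidates by $[m-1]$. Let $g^j_i$ be the lead of $w$ over $j$ in group $i$. The outcome survives the deletion of $A$ exactly when $g^j(A)\le g^j([n])-1$ for every losing $j$ and $g^j(A)=0$ for every winning $j$. For a losing $j$, put $v^j_i=(g^j_i)^+$ and $\theta_j=g^j([n])-1$. For a winning $j$, put $v^j_i=|g^j_i|$ and $\theta_j=0$.

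If $v^j(A)\le\theta_j$ for all $j$, then the outcome survives. Conversely, suppose $v^j(A)>\theta_j$. If $j$ is losing, deleting the groups of $A$ with $g^j_i>0$ changes the outcome. If $j$ is winning, deleting one group of $A$ with $g^j_i\ne0$ does so. In both cases the deleted set is an attack, since it is a subset of one.
\end{proof}

\noindent\textbf{Threats:}
Our algorithms work with the following abstraction of a rival.

\begin{definition}[\TC]
A \emph{threat of dimension $d\ge1$} consists of a damage vector $v\in\mathbb Q_{\ge0}^n$, a matrix $W\in\mathbb Q_{\ge0}^{d\times n}$ with columns $W_i$, a capacity $\kappa\in\mathbb Q_{\ge0}^d$, and a rational $\theta\ge0$. A set $D$ \emph{blocks} the threat if
\[
\val(D):=\max\{v\cdot z:\ Wz\le\kappa,\ z\in[0,1]^n,\ z_i=0\text{ for }i\in D\}\ \le\ \theta .
\]
Given a list of threats and positive integer costs, \TC{} asks for a cheapest set that blocks them all. We let $\Delta$ be the least positive integer such that each group has positive damage in at most $\Delta$ threats.
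\end{definition}

The set $[n]$ blocks every threat, and supersets of blocking sets block. A \emph{cardinality threat} has $d=1$, $W=(1,\dots,1)$ and an integer $\kappa$. For such a threat, $\val(D)$ is the largest total damage of at most $\kappa$ groups outside $D$. By Lemma~\ref{lem:damage}, \MD{} is an instance of \TC{} with $m-1$ cardinality threats.

\medskip\noindent\textbf{Convexity:}
We use three facts about $\mathbb R^d$.
\begin{enumerate}
\item[(C1)] (Tverberg~\cite{Tve}.) Any list of $N$ points, with repetitions allowed, can be split into $\lceil N/(d+1)\rceil$ parts whose convex hulls have a common point.
\item[(C2)] (A consequence of Helly's theorem~\cite[Section~8.1]{Mat}.) If finitely many compact convex sets have a common point, then the lexicographic minimum of their intersection is the lexicographic minimum of the intersection of at most $d$ of them.
\item[(C3)] (Carath\'eodory.) A point in the convex hull of a set lies in the convex hull of at most $d+1$ of its points.
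\end{enumerate}

\section{Inapproximability Results}

We first establish the limits on what an algorithm can achieve. The reductions use candidates $y,x_1,\dots,x_u$. The \emph{lead vector} of a group lists the leads of $y$ over $x_1,\dots,x_u$, and $e_j$ is the $j$th unit vector. The next construction is standard (see~\cite{Dey,McG}).

\begin{lemma}\label{lem:realize}
For each of our rules and each $u$, there is $\beta>0$ such that, for every $g\in\mathbb Z^u$, a group with lead vector $\beta g$ can be built in polynomial time. Under the Condorcet rule, any two of $x_1,\dots,x_u$ tie in this group.
\end{lemma}

\begin{proof}
It suffices to realize $\pm\beta e_j$. For a scoring rule and a candidate $z$, take $m-1$ votes that rank $z$ last and rotate the other candidates cyclically. In these votes the others tie, and $z$ trails them by $\beta=\sum_{h<m}(\alpha_h-\alpha_m)>0$. The votes for $z=x_j$ give $\beta e_j$, and the votes for all $z\ne x_j$ together give $-\beta e_j$.

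For the Condorcet rule, let $\sigma$ be an order of the candidates other than $y$ and $x_j$. The votes $y\succ x_j\succ\sigma$ and $\mathrm{reverse}(\sigma)\succ y\succ x_j$ give $2e_j$ and leave all other pairs tied. Exchanging $y$ and $x_j$ gives $-2e_j$.
\end{proof}

In the rest of this section, leads are measured in units of $\beta$. Recall that \textsc{Set Cover} asks for the fewest members of a given family of subsets of $[u]$ whose union is $[u]$. For every $\eps>0$, it is $\NP$-hard to approximate within $(1-\eps)\ln u$~\cite{DS}. The following is the hitting set reduction of~\cite{Dey,Yin}, arranged to preserve the optimum.

\begin{theorem}\label{thm:lower}
For every scoring rule, for the Condorcet rule, and for every $\eps>0$, \MD{} with unit costs is $\NP$-hard to approximate within $(1-\eps)\ln m$.
\end{theorem}

\begin{proof}
Take a \textsc{Set Cover} instance in which every element lies in some set. For each set, create a group whose lead vector is the indicator vector of the set. Let $k_a=n$. Then $y$ is the unique winner. The outcome changes exactly when all sets containing some element are deleted. Hence the defenses are the set covers, and $m=u+1$.
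\end{proof}

For the attacker we reduce from \textsc{Independent Set}, which is $\NP$-hard to approximate within $u^{1-\eps}$ on graphs with $u$ vertices~\cite{Zuc}.

\begin{theorem}\label{thm:attack}
For every scoring rule, for the Condorcet rule, and for every $\eps>0$, \MA{} is $\NP$-hard to approximate within $m^{1-\eps}$.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $[u]$ and put $K=u+1$. For each vertex $i$, create a vertex group with lead vector $K(e_i-\sum_{j\sim i}e_j)$. For each $j$, create $K\deg(j)$ filler groups with lead vector $e_j$. Let $k_a=u$. The total lead of $y$ over every $x_j$ is $K$.

Suppose that at most $u$ groups are deleted, and let $X$ be the set of deleted vertex groups. The lead over $x_j$ drops by $K(\mathbf 1[j\in X]-|\{i\in X:i\sim j\}|)$ plus a number between $0$ and $u$. So the outcome changes exactly when $G[X]$ has an isolated vertex.

Now consider an attack with vertex groups $X$. The defender must restore every isolated vertex of $G[X]$, since otherwise it stays isolated. Restoring just these vertices suffices. The strength of the attack is therefore the number of isolated vertices of $G[X]$. Its maximum is the independence number of $G$, and $m=u+1$.
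\end{proof}

The next observation explains two hypotheses of our algorithms. Both parts adapt familiar hardness arguments for control and priced bribery.

\begin{observation}\label{obs:needed}
Deciding whether the empty set is a defense is $\mathsf{coNP}$-hard \emph{(a)} for \MD{} under the Condorcet rule when no Condorcet winner exists, and \emph{(b)} for \PD{} with two candidates. Hence neither has a polynomial time algorithm with a finite ratio unless $\mathsf P=\NP$.
\end{observation}

\begin{proof}
(a) Take a \textsc{Set Cover} instance with $u\ge2$. Give each set a group whose lead vector is minus its indicator vector, and add one group that makes all total leads zero. The candidates $x_j$ always tie with one another, so the outcome changes only if $y$ becomes the Condorcet winner. The attacker can achieve this exactly when there is a cover of size at most $k_a$.

(b) Take a \textsc{Knapsack} instance with capacity $B$ and a positive target value. Give each item a group whose lead is its value and whose price is its size. Add a group of price $B+1$ that makes the total lead equal to the target. The successful attacks are the knapsack solutions.
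\end{proof}

\section{The Approximation Algorithm}

Throughout this section, the dimension of the threats is bounded by a constant. For a threat, a set $D$ and a vector $t\in\mathbb R^d_{\ge0}$, define
\[
f_D(t)=\kappa\cdot t+\sum_{i\notin D}(v_i-t\cdot W_i)^+ .
\]
We say that $t$ \emph{certifies} $D$ if $f_D(t)\le\theta$. The next lemma is known; see~\cite{BS,OT} for the dual form of a cardinality threat and~\cite{Wen} for general $d$.

\begin{lemma}\label{lem:dual}
For every threat, we can compute in polynomial time a set $T\subseteq\mathbb Q^d_{\ge0}$ such that, for all $D$,
\[
\val(D)=\min_{t\ge0}f_D(t)=\min_{t\in T}f_D(t).
\]
For a cardinality threat we may take $T=\{0,v_1,\dots,v_n\}$. Moreover, finding a cheapest blocking set under given nonnegative rational costs has an FPTAS.
\end{lemma}

\begin{proof}
The first equality is linear programming duality. The $n+d$ hyperplanes $t\cdot W_i=v_i$ and $t_h=0$ divide the orthant into pointed polyhedra. On each of them $f_D$ is affine and nonnegative, so its minimum is attained at a vertex. Let $T$ consist of these vertices, of which there are at most $\binom{n+d}{d}$. For a fixed $t$, the condition $f_D(t)\le\theta$ is a single linear covering constraint on $D$. We run the FPTAS for minimum knapsack~\cite{KPP} for each $t\in T$ and keep the best solution.
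\end{proof}

Different blocking sets may need different certificates. The following property relates them.

\begin{lemma}\label{lem:union}
If $t_1,\dots,t_r$ certify $D_1,\dots,D_r$ respectively, then every point in the convex hull of $t_1,\dots,t_r$ certifies $U=D_1\cup\dots\cup D_r$.
\end{lemma}

\begin{proof}
We have $f_U(t_h)\le f_{D_h}(t_h)\le\theta$ for each $h$, and $f_U$ is convex.
\end{proof}

We can now prove the structural theorem.

\begin{theorem}\label{thm:weights}
Consider a threat of dimension $d$ and a set $H$ that does not block it. Let $\DD$ be a family of sets such that $H\cup D$ blocks the threat for every $D\in\DD$. Then there is a vector $a\in\mathbb Q^n_{\ge0}$, zero on $H$, such that
\begin{enumerate}
\item[(i)] $a(D)\ge1$ for every $D\in\DD$;
\item[(ii)] $a(R)<d+1$ for every $R\subseteq[n]$ such that $H\cup R$ does not block the threat.
\end{enumerate}
For fixed $d$, it can be computed in time polynomial in $|\DD|$ and the size of the threat.
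\end{theorem}

\begin{proof}
We may assume $\DD\ne\emptyset$. Since $H$ does not block, $f_H(t)>\theta$ for all $t\ge0$. Define a vector $\ell_t$ that is zero on $H$ and has coordinates
\[
(\ell_t)_i=\frac{(v_i-t\cdot W_i)^+}{f_H(t)-\theta}\qquad(i\notin H).
\]
For every set $S$,
\begin{equation}\label{eq:cert}
t\text{ certifies }H\cup S\iff \ell_t(S)\ge1 .
\end{equation}

For each $D\in\DD$, choose $t_D\in T$ that certifies $H\cup D$. Call the convex hull of at most $d+1$ of the points $t_D$ a \emph{cell}. Let $T'$ be the set of lexicographic minima of the nonempty intersections of between $1$ and $d$ cells. It has at most $|\DD|^{d(d+1)}$ points. They are rational and nonnegative, and they can be found by linear programming.

Consider the zero-sum game in which a maximizer picks $t\in T'$, a minimizer picks $D\in\DD$, and the payoff is $\ell_t(D)$. We claim that its value is at least $1/(d+1)$. The payoffs are rational, so the minimizer has an optimal strategy that is uniform on a list $D_1,\dots,D_N$, possibly with repetitions. By (C1), we can split the list into $\lceil N/(d+1)\rceil$ parts so that the convex hulls of their certificates have a common point. Let $t$ be the lexicographically smallest common point.

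By (C2), $t$ is the lexicographic minimum of the intersection of at most $d$ of these hulls. By (C3), each of those hulls can be shrunk to a cell that still contains $t$. Hence $t\in T'$.

Let $U$ be the union of the sets in one part. By Lemma~\ref{lem:union}, $t$ certifies $H\cup U$. By~\eqref{eq:cert}, the sum of $\ell_t(D_h)$ over this part is at least $\ell_t(U)\ge1$. Adding over the parts gives
\[
\frac1N\sum_{h=1}^N\ell_t(D_h)\ge\frac1{d+1},
\]
which proves the claim.

Compute an optimal strategy $\nu$ of the maximizer and put $a=(d+1)\sum_{t\in T'}\nu_t\ell_t$. The minimax theorem gives (i). If $H\cup R$ does not block, then $\ell_t(R)<1$ for every $t\ge0$ by~\eqref{eq:cert}. This gives (ii).
\end{proof}

Take $H=\emptyset$ and let $\DD$ consist of all blocking sets. The theorem then says that the simple game of blocking sets has \emph{critical threshold value} at most $d+1$, in the sense of Gvozdeva et al.~\cite{GHS}. This value can be $\Omega(\sqrt n)$ even for games whose players are totally ordered by influence~\cite{FK,Hof}.

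\medskip\noindent\textbf{The Relaxation:}
Let $\FF_j$ be the family of sets that block threat $j$. We let each threat choose its own distribution over blocking sets, and we pay for the largest probability with which each group is used.

\begin{lemma}\label{lem:lp}
Given an instance of \TC{} and a rational $\eta\in(0,1]$, we can compute a rational vector $x$ and explicitly listed rational distributions $\mu_j$ on $\FF_j$ such that
\[
c\cdot x\le(1+\eta)\OPT\qquad\text{and}\qquad\Pr_{D\sim\mu_j}[i\in D]\le x_i\quad\text{for all }i,j.
\]
The time is polynomial in the input size and $1/\eta$.
\end{lemma}

\begin{proof}
We use the ellipsoid method with approximate separation~\cite{CV,GLS}. We may assume that the empty set is not a solution. Consider the program
\[
\min\ c\cdot x\quad\text{subject to}\quad\sum_{D\in\FF_j}y_{jD}=1,\qquad\sum_{D\in\FF_j:\,i\in D}y_{jD}\le x_i,\qquad x,y\ge0 .
\]
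Its value $\lambda$ satisfies $1\le\lambda\le\OPT$. The dual maximizes $\sum_jz_j$ subject to $\pi^j\ge0$, $\sum_j\pi^j\le c$, and $z_j\le\pi^j(D)$ for all $j$ and $D\in\FF_j$.

Put $\xi=1+\eta/3$. For $\gamma=1,\xi,\xi^2,\dots$, run the ellipsoid method on the dual constraints together with $\sum_jz_j\ge\gamma$. At a point that satisfies the explicit constraints, use Lemma~\ref{lem:dual} to find for each $j$ a $\xi$-approximate minimizer $D_j\in\FF_j$ of $\pi^j$. If $z_j>\pi^j(D_j)$ for some $j$, report this violated constraint. Otherwise accept $\gamma$. In that case $(\pi,z/\xi)$ is dual feasible, so $\gamma\le\xi\lambda$.

If $\gamma$ is not accepted, then polynomially many reported constraints prove infeasibility. The primal restricted to the corresponding sets, together with $[n]$ for each $j$, then has value below $\gamma$. This cannot happen for $\gamma=1$, and it must happen once $\gamma>\xi\lambda$. When it first happens, $\gamma/\xi$ has been accepted, so $\gamma\le\xi^2\lambda\le(1+\eta)\OPT$. We solve that restricted primal.
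\end{proof}

\noindent\textbf{The Rounding:}
Fix $x$ and the $\mu_j$ from Lemma~\ref{lem:lp}, and a rational $L\ge1$. Put
\[
q_i=\min\{1,Lx_i\},\qquad H=\{i:q_i=1\},\qquad J=[n]\setminus H .
\]
Let $R$ contain each group $i$ independently with probability $q_i$. Thus $H\subseteq R$. An \emph{estimator} for a threat is a nonnegative function $\Phi(R)$ with two properties. It is at least $1$ whenever $R$ fails to block the threat. Also, its expectation, conditioned on the membership in $R$ of any given groups, is computable in polynomial time. The following repair step and its derandomization are as in~\cite{CQ}.

\begin{lemma}\label{lem:repair}
Given an estimator $\Phi_j$ with $\E\Phi_j\le1/\Delta$ for every threat $j$, we can find in deterministic polynomial time a set of cost at most $(L+1)\,c\cdot x$ that blocks all threats.
\end{lemma}

\begin{proof}
Let $S_j$ be the set of groups with positive damage in threat $j$. Let $C_j$ be the cheapest of the sets $D\cap S_j$ with $D$ in the support of $\mu_j$. It blocks threat $j$, and $c(C_j)\le\sum_{i\in S_j}c_ix_i$ by averaging. Hence $\sum_jc(C_j)\le\Delta\,c\cdot x$, and
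\[
\E\Big[c(R)+\sum_jc(C_j)\Phi_j(R)\Big]\le(L+1)\,c\cdot x .
\]
Decide the membership of the groups one at a time, never increasing the conditional expectation of the bracketed quantity. Output the resulting set $R$ together with $C_j$ for each threat $j$ that $R$ does not block. The cost of the output is at most the final value of that quantity.
\end{proof}

It remains to build the estimators. For cardinality threats we condition on the most damaging group of $R\cap J$, and apply Theorem~\ref{thm:weights} with that group already guarded.

\begin{lemma}\label{lem:sharp}
For a cardinality threat, we can construct in polynomial time an estimator $\Phi$ with $\E\Phi\le200e^{-L}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution of this threat. If $H$ blocks, take $\Phi=0$. Otherwise every set in the support of $\mu$ meets $J$, and so $q(J)\ge L$.

Order $J$ by nonincreasing damage, and let $<$ denote this order. Let $P$ be the first group of $R\cap J$, with $P=\infty$ if there is none. For $p\in J\cup\{\infty\}$, put $Q_p=\sum_{i\in J,\,i<p}q_i$. Define
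\[
z_0=L-\tfrac12-\tfrac23\ln256,\qquad \varphi(z)=\min\{1,e^{\frac32(z-z_0)}\}.
\]
For each $p$ we construct a function $Y_p(R)\ge0$ that depends only on the groups after $p$ and satisfies
\begin{equation}\label{eq:Y}
Y_p\ge1\ \text{ if $P=p$ and $R$ does not block},\qquad\text{and}\qquad \E Y_p\le\varphi(Q_p).
\end{equation}
Since $Q_\infty\ge L>z_0$, we can take $Y_\infty=1$. If $H\cup\{p\}$ blocks, we take $Y_p=0$.

Now fix any other $p$. Apply Theorem~\ref{thm:weights} with $H\cup\{p\}$ in place of $H$. For the family $\DD$, consider the sets $(D\cap J)\setminus\{s\}$ with $D$ in the support of $\mu$ and $s\in D\cap J$, and keep those that block together with $H\cup\{p\}$. Let $a$ be the resulting vector. Put $b_p=1$, and $b_i=\min\{1,2a_i\}$ for $i>p$.

\emph{Claim.} If $D$ is in the support of $\mu$ and $X=D\cap J$ has no group before $p$, then $b(X)\ge2$.

The set $X$ is nonempty, and $H\cup X$ blocks. Let $s=p$ if $p\in X$. Otherwise let $s$ maximize $b_s$ over $X$. Since $v_p\ge v_s$, guarding $p$ in place of $s$ does not increase the total of the $\kappa$ largest unguarded damages. So $X\setminus\{s\}\in\DD$ and $a(X\setminus\{s\})\ge1$. If $b_s=1$, then
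\[
b(X)\ge1+\min\{1,2a(X\setminus\{s\})\}=2.
\]
If $b_s<1$, then $p\notin X$ and $b_i=2a_i$ throughout $X$, so $b(X)=2a(X)\ge2$. This proves the claim.

By the union bound, a set drawn from $\mu$ has no group of $J$ before $p$ with probability at least $1-Q_p/L$. The claim therefore gives $\sum_{i\ge p}b_ix_i\ge2(1-Q_p/L)$. As $q_i=Lx_i$ on $J$ and $q_p\le1$,
\begin{equation}\label{eq:mass}
\sum_{i>p}b_iq_i\ge2(L-Q_p)-1 .
\end{equation}
Consider the function
\[
Y'_p=256\prod_{i\in R\cap J,\ i>p}\big(1-\tfrac34b_i\big).
\]
If $P=p$ and $R$ does not block, then the $b_i$ in this product sum to less than $4$, by Theorem~\ref{thm:weights}(ii). Convexity gives $1-\frac34b\ge4^{-b}$ for $b\in[0,1]$, so $Y'_p\ge1$ in that case. By independence and~\eqref{eq:mass},
\[
\E Y'_p=256\prod_{i>p}\big(1-\tfrac34b_iq_i\big)\le256\,e^{-\frac34(2(L-Q_p)-1)}=e^{\frac32(Q_p-z_0)}.
\]
Take $Y_p=Y'_p$ if $\E Y'_p\le1$, and $Y_p=1$ otherwise. Then~\eqref{eq:Y} holds.

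Define $\Phi=\sum_p\mathbf 1[P=p]\,Y_p$. It has at most $n+1$ terms, each a product of rational factors that depend on distinct single groups. So its conditional expectations can be computed in polynomial time, and it is an estimator by~\eqref{eq:Y}. The event $P=p$ is independent of $Y_p$, which gives $\E\Phi\le\E\varphi(Q_P)$.

Finally, $\Pr[Q_P\ge z]\le e^{-z}$ for every $z\ge0$. This is clear if $z>Q_\infty$. Otherwise let $p$ be the first index with $Q_p\ge z$. The event then requires $R$ to miss all groups of $J$ before $p$, which has probability at most $e^{-Q_p}\le e^{-z}$. Thus $Q_P$ is stochastically dominated by a standard exponential variable. Since $\varphi$ is nondecreasing,
\[
\E\Phi\le\int_{-\infty}^{\infty}\varphi(z)e^{-z}\,dz=2e^{-z_0}+e^{-z_0}=3\sqrt e\cdot256^{2/3}\,e^{-L}<200e^{-L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every scoring rule, and for the Condorcet rule on elections with a Condorcet winner, \MD{} has a deterministic polynomial time $(\ln m+7)$-approximation. More generally, \TC{} with cardinality threats has a deterministic polynomial time $(\ln\Delta+7)$-approximation.
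\end{theorem}

\begin{proof}
Choose a rational $L$ with $\ln(200\Delta)\le L\le\ln\Delta+5.5$. This is possible since $\ln200<5.3$. Apply Lemma~\ref{lem:lp} with $\eta=1/(2L+2)$. Lemma~\ref{lem:sharp} gives estimators with expectation at most $1/\Delta$. Lemma~\ref{lem:repair} then gives a solution of cost at most
\[
(L+1)(1+\eta)\OPT=(L+\tfrac32)\OPT\le(\ln\Delta+7)\OPT .
\]
For \MD, Lemma~\ref{lem:damage} gives $\Delta\le m-1$.
\end{proof}

When there are few candidates and costs are equal, the certificates also give additive guarantees.

\begin{theorem}\label{thm:few}
Consider \MD{} with unit costs, under the rules of Theorem~\ref{thm:main}. A defense of size at most $\OPT+m-2$ can be found in time $(n+1)^{m-1}$ times a polynomial. A defense of size at most $2\,\OPT+m-1$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $T_j=\{0,v^j_1,\dots,v^j_n\}$. For a choice of $t_j\in T_j$ for each $j$, minimize $\sum_iz_i$ over $z\in[0,1]^n$ subject to
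\begin{equation}\label{eq:row}
k_at_j+\sum_i(1-z_i)(v^j_i-t_j)^+\le\theta_j\qquad(j\in[m-1]).
\end{equation}
If this program is feasible with value $\lambda$, an optimal vertex has at most $m-1$ fractional coordinates. Rounding them up gives a defense of size less than $\lambda+m-1$. The certificates of an optimal defense give $\lambda\le\OPT$. Trying all choices proves the first statement.

For the second, apply Lemma~\ref{lem:lp} with $\eta=1/(2n)$ and put $z_i=\min\{1,2x_i\}$. Fix $j$. View $\mu_j$ as uniform on a list $D_1,\dots,D_{2N}$, sorted by certificates chosen from $T_j$, and let $t$ be the certificate of $D_N$. By Lemma~\ref{lem:union}, $t$ certifies $D_h\cup D_{2N+1-h}$ for every $h\le N$. The average of the indicator vectors of these $N$ unions is at most $z$. So $z$ satisfies row $j$ of~\eqref{eq:row} for some $t_j\in T_j$, and we find such a value by testing each element of $T_j$. With these values, $\lambda\le2(1+\eta)\OPT\le2\,\OPT+1$. The rounded defense has size less than $2\,\OPT+m$.
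\end{proof}

\section{Attackers with Prices}

Lemma~\ref{lem:sharp} uses the fact that a more damaging group is always a better one to guard. This fails when groups have different prices. Theorem~\ref{thm:weights} does not need that fact, and it still gives the optimal leading term.

\begin{theorem}\label{thm:general}
For every fixed $d$, \TC{} with threats of dimension at most $d$ has a deterministic polynomial time approximation with ratio
\[
\ln\Delta+2(d+1)\ln(\ln\Delta+2d+3)+4 .
\]
\end{theorem}

\begin{proof}
Put $\Lambda=1+\ln\Delta$, $h=d+1$ and $L_0=\Lambda+2h\ln(\Lambda+2h)$. Choose a rational $L\in[L_0,L_0+1]$. Apply Lemma~\ref{lem:lp} with $\eta=1/(L+1)$, and define $q,H,J,R$ as before.

For a threat blocked by $H$, take $\Phi=0$. For any other threat, apply Theorem~\ref{thm:weights} to $H$ and the support of its distribution, and put $b_i=\min\{1,a_i\}$. Every set $D$ in the support has $b(D\cap J)\ge1$, so $\sum_{i\in J}b_iq_i\ge L$. Define
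\[
\Phi=L^{h}\prod_{i\in R\cap J}\big(1-(1-1/L)\,b_i\big).
\]
The factor of group $i$ is at least $L^{-b_i}$ by convexity. If $R$ does not block, then $b(R)<h$, and so $\Phi\ge1$. Thus $\Phi$ is an estimator, and $\E\Phi\le L^he^{1-L}$.

We have $h\le L_0\le(\Lambda+2h)^2$, and hence $L_0-h\ln L_0\ge\Lambda$. The function $z-h\ln z$ is increasing for $z\ge h$, so $\E\Phi\le e^{1-\Lambda}=1/\Delta$. Lemma~\ref{lem:repair} gives the ratio $(L+1)(1+\eta)=L+2\le L_0+3$.
\end{proof}

We now replace a priced attacker by a bounded number of threats for each rival. The division into large and small items is standard for knapsack problems (compare~\cite{CWZ}).

\begin{theorem}\label{thm:priced}
Fix $\eps\in(0,1]$. For \PD{} under the rules of Theorem~\ref{thm:main}, a deterministic polynomial time algorithm finds a defense against budget $B$ of cost at most
\[
\Big(\ln m+O\big(\eps^{-1}\log(\eps^{-1}+\log m)\big)\Big)\cdot\OPT\big((1+\eps)B\big).
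\]
\end{theorem}

\begin{proof}
Take $v^j$ and $\theta_j$ from Lemma~\ref{lem:damage}. Scale the prices so that $B=1$, and put $s=\lceil2/\eps\rceil$. A group is \emph{small} if $p_i\le1/s$ and \emph{large} if $1/s<p_i\le1$. The \emph{class} of a large group is $\lfloor s^2p_i\rfloor\in\{s,\dots,s^2\}$. A \emph{pattern} is a vector of nonnegative integers $n_r$, indexed by the classes, with $\sum_rn_rr/s^2\le1$. Every pattern has $\sum_rn_r\le s$, so there are at most $(s^2+1)^s$ patterns.

For each $j$ and each pattern, create a threat with threshold $\theta_j$. Group $i$ has damage $v^j_i$ if it is small or belongs to a class $r$ with $n_r>0$. All other groups have damage zero. The constraints are
\[
\sum_{i\text{ in class }r}z_i\le n_r\quad\text{for each $r$ with }n_r>0,\qquad\qquad\sum_{i\text{ small}}p_iz_i\le1-\sum_rn_rr/s^2 .
\]
This threat has dimension at most $s+1$.

In one direction, let $D$ block all these threats, and let $A\subseteq[n]\setminus D$ have $p(A)\le1$. The numbers of groups of $A$ in the classes form a pattern. The indicator vector of $A$ satisfies the constraints of this pattern and has damage $v^j(A)$. Hence $v^j(A)\le\theta_j$ for all $j$, and $D$ is a defense against budget $1$.

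In the other direction, let $D$ be a defense against budget $1+\eps$, and consider one threat. The program defining $\val(D)$ splits into a cardinality problem for each class and a fractional knapsack problem for the small groups. It has an optimal solution that is zero on groups of damage zero and is integral except at one small group at most. Rounding this solution up gives a set $A\subseteq[n]\setminus D$ with $v^j(A)\ge\val(D)$ and
\[
p(A)\le\sum_rn_r\frac{r+1}{s^2}+\Big(1-\sum_rn_r\frac r{s^2}\Big)+\frac1s\le1+\frac2s\le1+\eps .
\]
Therefore $\val(D)\le\theta_j$, and $D$ blocks the threat.

So the optimum of this \TC{} instance is at most $\OPT((1+\eps)B)$, and each of its solutions is a defense against budget $B$. Theorem~\ref{thm:general}, with $d=s+1$ and $\Delta\le m(s^2+1)^s$, gives the stated bound.
\end{proof}

The leading term is again optimal. Indeed, in the instances of Theorem~\ref{thm:lower} the attacker can already afford every group, so a larger budget changes nothing.

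The algorithms use the election only through the conclusion of Lemma~\ref{lem:damage}. Chen et al.~\cite[Lemma~4]{Chen} prove the same description for protection against destructive bribery under any scoring rule. In that problem the attacker rewrites the votes of unguarded weighted voters, and succeeds if some rival strictly overtakes the winner $w$. The damage $v^j_i$ is the change in score difference obtained by making voter $i$ rank $j$ first and $w$ last, and $\theta_j$ is the original lead of $w$ over $j$. Hence Theorem~\ref{thm:priced} holds for their $\Sigma_2^p$-complete problem with arbitrary weights, guarding costs and bribing prices. If all bribing prices are equal, Theorem~\ref{thm:main} applies and no slack in the budget is needed.

\section{Conclusion}

For scoring rules, and for the Condorcet rule when a Condorcet winner exists, the best polynomial time ratio for defending against the deletion of voter groups is $(1+o(1))\ln m$ unless $\mathsf P=\NP$. This ratio does not depend on the number of voters, the number of groups or the attacker's budget. The same leading term is achievable against priced attackers, given any fixed slack in the budget. Our algorithms rely on the ellipsoid method, and we have not tested them experimentally. It is open whether a greedy rule, in the spirit of those in~\cite{Dey}, can achieve a logarithmic ratio. We also do not know the best dependence on $d$ in Theorem~\ref{thm:general}.

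\begin{thebibliography}{99}\small
\bibitem{BTT} J.~Bartholdi, C.~Tovey, and M.~Trick. How hard is it to control an election? \emph{Mathematical and Computer Modelling}, 16, 1992.
\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 2003.
\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{CV} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20, 2002.
\bibitem{CQ} C.~Chekuri and K.~Quanrud. On approximating (sparse) covering integer programs. In \emph{SODA}, 2019. arXiv:1807.11538.
\bibitem{Chen} L.~Chen, A.~Sunny, L.~Xu, S.~Xu, Z.~Gao, Y.~Lu, W.~Shi, and N.~Shah. Computational complexity characterization of protecting elections from bribery. arXiv:2007.02533, 2020.
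\bibitem{CWZ} L.~Chen, X.~Wu, and G.~Zhang. Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106, 2022.
\bibitem{Dey} P.~Dey, N.~Misra, S.~Nath, and G.~Shakya. A parameterized perspective on protecting elections. In \emph{IJCAI}, 2019. arXiv:1905.11838.
\bibitem{DG} M.~Dinitz and A.~Gupta. Packing interdiction and partial covering problems. In \emph{IPCO}, 2013.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{Elkind} E.~Elkind, J.~Gan, S.~Obraztsova, Z.~Rabinovich, and A.~Voudouris. Protecting elections by recounting ballots. In \emph{IJCAI}, 2019. arXiv:1906.07071.
\bibitem{FK} J.~Freixas and S.~Kurz. On $\alpha$-roughly weighted games. \emph{International Journal of Game Theory}, 43, 2014.
\bibitem{Gowda} K.~Gowda, N.~Misra, and V.~Patel. A parameterized perspective on attacking and defending elections. arXiv:2005.03176, 2020.
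\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GHS} T.~Gvozdeva, L.~Hemaspaandra, and A.~Slinko. Three hierarchies of simple games parameterized by ``resource'' parameters. \emph{International Journal of Game Theory}, 42, 2013.
\bibitem{Hof} F.~Hof, W.~Kern, S.~Kurz, and D.~Paulusma. Simple games versus weighted voting games. arXiv:1805.02192, 2018.
\bibitem{KPP} H.~Kellerer, U.~Pferschy, and D.~Pisinger. \emph{Knapsack Problems}. Springer, 2004.
\bibitem{KY} S.~Kolliopoulos and N.~Young. Approximation algorithms for covering/packing integer programs. \emph{Journal of Computer and System Sciences}, 71, 2005.
\bibitem{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{McG} D.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21, 1953.
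\bibitem{OT} W.~Ogryczak and A.~Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters}, 85, 2003.
\bibitem{Tve} H.~Tverberg. A generalization of Radon's theorem. \emph{Journal of the London Mathematical Society}, 41, 1966.
\bibitem{Wen} N.~Weninger. A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877, 2026.
\bibitem{Yin} Y.~Yin, Y.~Vorobeychik, B.~An, and N.~Hazon. Optimal defense against election control by deleting voter groups. \emph{Artificial Intelligence}, 259:32--51, 2018. Preliminary version in \emph{IJCAI}, 2016.
\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.
\end{thebibliography}

\end{document}
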